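# Motion Planning for a Dubins Vehicle on a Sphere: Exact Synthesis in Each Homotopy Class for Every Turning Radius

Claude

*Autonomous unpublished manuscript*

**Abstract.** The paths of a Dubins vehicle between two configurations on the unit sphere fall into two classes, according to the homotopy class of the moving frame in $SO(3)$. For every minimum turning radius $r\in(0,1)$, we give necessary and sufficient conditions for a path to be shortest in its class. A closed-form test on the final configuration identifies the type and the number of segments of such a path, and its arc angles follow from at most one monotone scalar equation. An optimal path is therefore the shorter of two explicit paths. Outside an explicit set of final configurations of measure zero, each class has a unique shortest path. For almost every final configuration, the optimal path is unique. These results replace the list of candidate types obtained by Kumar, Darbha, Manyam and Casbeer for $r\le\sqrt3/2$ with a selection rule valid for all $r$.

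## I. Introduction

A Dubins vehicle moves forward at unit speed and cannot turn with a radius smaller than $r$. In the plane, Dubins [1] proved that six path types suffice to obtain a shortest path between any two configurations. Such a sufficient list does not say which candidate is shortest for given boundary conditions. That second question is the synthesis problem, and it was solved in the plane in [2]. This article addresses it on a sphere.

### A. Planning on a sphere

Let $C=L,R$ denote a left or right turn of radius $r$, and let $G$ denote a great circular arc. The types $CGC$ and $CCC$, with their degenerate forms, were obtained for $r=1/\sqrt2$ in [3], and for normal controls with $r\le1/2$ in [4]. Kumar, Darbha, Manyam and Casbeer [5] treated both normal and abnormal controls for $r\le\sqrt3/2$. Their list adds $CCCC$ for $r>1/2$, and $CC_\pi C$ and $CCCCC$ for $r>1/\sqrt2$. Analytic constructions of candidates appear in [6], [7]. In these works, the optimum is found by constructing all candidates and comparing their lengths.

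### B. Related problems on $SO(3)$ and $SU(2)$

Put $r=\cos\alpha$. After arc length is divided by $r$, the problem becomes the time-optimal problem on $SO(3)$ studied in [8], [9]. Agrachev and Gamkrelidze [8] bounded the number of switchings by $\lfloor\pi/\alpha\rfloor$. Boscain and Chitour [9] classified the extremals and showed that the number of switchings is unbounded as $\alpha\to0$. Necessary conditions for optimal products of rotations about two axes are given in [10], [11]. Complete syntheses are known for two-input systems on $SU(2)$ [12], [13], and time-optimal transfers for the single-input system projected to $S^2$ are described in [14]. To our knowledge, no synthesis has been given for the single-input problem with the full final configuration prescribed.

### C. Contributions

Call a path *minimal* if it is shortest among the paths whose frames are homotopic to its own in $SO(3)$ with fixed ends. Call it *optimal* if it is shortest among all paths joining the same configurations. For every $r\in(0,1)$, we prove the following.

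- The minimal paths are exactly those in Table I (Theorem 9).
- A closed-form index gives the type of a minimal path in each class, without any comparison of lengths. This path is unique when the final frame $R_f$, taken relative to the initial frame, satisfies $(R_f)_{12}+(R_f)_{21}\ne0$ (Theorem 9).
- The shorter of the two resulting paths is optimal, and the optimal path is unique for almost every $R_f$ (Theorem 10).

The first two statements give the time-optimal synthesis on $SU(2)$ for one symmetrically bounded control orthogonal to the drift.

Superscripts denote **half** arc angles throughout. Thus $C^x$ has length $2rx$, $G^\phi$ has length $2\phi$, and $C^\pi$ is a *full turn*. A *chain of order* $m\ge2$ is a path $C^xC^\theta\cdots C^\theta C^y$ of $m+1$ alternating turns, with $\pi/2\le\theta<\pi$ and $0<x,y\le\theta$. For a chain, put $\eta=\arccos(r\sin\theta)$ and

$$M=\sin x\sin y\,\sin((m+1)\eta)+\sin(\theta-x)\sin(\theta-y)\sin((m-1)\eta).$$

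The numbers $\nu_l$ below are the elementary functions (6) of the endpoint of the path. They have period four in $l$.

**Table I. All minimal paths, up to exchanging $L$ and $R$**

| Row | Path | Conditions |
|---|---|---|
| 1 | $L^xG^\phi L^y$ | $0<x,y<\pi$; $\ 0<\phi<\pi/2$; $\ \cot x+\cot y\ge2r\tan\phi$ |
| 2 | $L^xG^\phi R^y$ | $0\le x,y<\pi$; $\ 0\le\phi\le\pi/2$; $\ \sin(x+y)\sin\phi+2r\cos\phi\sin x\sin y\ge0$ |
| 3 | $C^x$ or $G^\phi$, with one full turn of either sense inserted anywhere | $0\le x<\pi$; $\ 0\le\phi\le\pi/2$ |
| 4 | Chain with $m\eta<\pi$ | $M\ge0$; $\ m\alpha<\pi/2$ if $\theta=\pi/2$; $\ \nu_l>l$ for $1\le l<m$ |
| 5 | Chain with $m\eta=\pi$ | $x+y\le\theta$, and the chain $C^{x+y}C^\theta\cdots C^\theta$ of order $m-1$ is in row 4 |

**Remark 1.** Three ideas are borrowed. Ruling out an extremal once it meets a symmetric one is the method of Maxwell points; see [15]. Deforming a path through a family of extremals is in the spirit of envelope arguments [16]. Separating the two classes is analogous to using an unwrapped heading angle in the plane, as in [17].

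*Paper organization.* Section II formulates the problem. Section III defines the index and splits the analysis into two cases, which are treated in Sections IV and V. Section VI constructs the paths and proves the theorems. Section VII concludes.

## II. Problem Formulation and Extremals

The frame $\mathbf R=[\mathbf X\ \mathbf T\ \mathbf N]$ of the vehicle satisfies

$$\mathbf X'=\mathbf T,\qquad \mathbf T'=-\mathbf X+u\mathbf N,\qquad \mathbf N'=-u\mathbf T,\qquad |u|\le U, \tag{1}$$

where the control $u$ is a measurable function of the arc length $s$. We minimize $s_f$ subject to $\mathbf R(0)=I$ and $\mathbf R(s_f)=R_f$. Write $U=\tan\alpha$, $r=\cos\alpha$ and $\sigma=\sin\alpha$, with $0<\alpha<\pi/2$.

Identify $\mathbb R^3$ with the imaginary quaternions, and let a unit quaternion $q=q_0+q_1i+q_2j+q_3k$ act by $w\mapsto qwq^{-1}$. Then (1) lifts to

$$q'=\tfrac12\,q\,(k+ui),\qquad q(0)=1. \tag{2}$$

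The *endpoint* of a path is $q(s_f)$. The matrix $R_f$ has two lifts $\pm q$, one for each homotopy class, and $(R_f)_{12}+(R_f)_{21}=4q_1q_2$. A path is minimal exactly when it is shortest among the paths with its endpoint. Subpaths of minimal paths are minimal.

Put

$$a=rk+\sigma i,\qquad b=rk-\sigma i=k^{-1}ak,\qquad n=\sigma k-ri. \tag{3}$$

The segments $L^x$, $R^x$ and $G^\phi$ multiply $q$ on the right by $e^{xa}$, $e^{xb}$ and $e^{\phi k}$. In particular, a full turn multiplies $q$ by $-1$, whatever its sense and position. The quaternions $1,a,n,j$ are orthonormal, and

$$k=ra+\sigma n,\qquad i=\sigma a-rn,\qquad ne^{-ta}=e^{ta}n=n\cos t-j\sin t.$$

Two symmetries preserve length and minimality:

- *Mirroring* replaces $u$ by $-u$. It conjugates the endpoint by $k$, and so changes the signs of $q_1$ and $q_2$.
- *Reversal* replaces $u(s)$ by $u(s_f-s)$. It applies the anti-automorphism that fixes $1,i,k$, and so changes the sign of $q_2$ only.

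Together they realize all four choices of signs of $(q_1,q_2)$.

Segments are taken to be maximal. A segment is *interior* if it is neither the first nor the last. The following lemma is the known description of extremals [5], [9], applied to (2).

**Lemma 1.** Every unit quaternion is the endpoint of a minimal path. Every minimal path is either

1. a finite concatenation of $C$ and $G$ segments whose interior $C$ segments consist of full turns, or
2. a chain.

*Proof.* By periodicity, the products of factors $e^{xa}$ and $e^{yb}$ with $x,y\ge0$ form a group. It is the whole group of unit quaternions, since $a$ and $b$ generate the Lie algebra. Filippov's theorem [18] then gives a minimal path.

Pontryagin's Maximum Principle (PMP) [18] gives a constant $\lambda\ge0$ and a nonzero $p(s)\in\mathbb R^3$ with

$$p'=p\times(u,0,1),\qquad up_1=U|p_1|,\qquad p_3+U|p_1|=\lambda.$$

Hence $\|p\|$ is constant, $p_1'=p_2$, and $p_2'=\lambda u-p_1/r^2$. If $p_1$ has no zero, the path is a single turn. Otherwise $|p_2|$ has the same value $w=\sqrt{\|p\|^2-\lambda^2}$ at all zeros of $p_1$. Along a turn, at half angle $t$ from a zero,

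$$|p_1|=2r\sin t\,(\lambda\sigma\sin t+w\cos t).$$

If $w>0$, the zeros are simple and are separated by a constant half angle $\theta\in[\pi/2,\pi)$. The path is then a chain or has at most two segments.

If $w=0$, then $\lambda>0$. Each excursion of $p_1$ between zeros is a full turn, and $u=0$ almost everywhere on the zero set of $p_1$. This gives the first form. ∎

## III. The Index of a Final Configuration

Every unit quaternion $Q$ with $\langle Q,j\rangle\ge0$ can be written as

$$Q=\cos D\;e^{\Sigma a}-\sin D\;e^{\Delta a}n,\qquad 0\le D\le\tfrac\pi2,\quad 0\le\Delta\le\pi. \tag{4}$$

We fix any real representative of $\Sigma$. We set $\Delta=0$ if $D=0$, and $\Sigma=0$ if $D=\pi/2$. Note that $\cos2D=\langle a,QaQ^{-1}\rangle$.

Given an endpoint $q$, let $Q_l$ be $qk^{-l}$ with its $i$- and $j$-components replaced by their absolute values. This sequence has period four, and in components

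$$\begin{aligned}
Q_0&=(q_0,|q_1|,|q_2|,q_3), & Q_1&=(q_3,|q_2|,|q_1|,-q_0),\\
Q_2&=(-q_0,|q_1|,|q_2|,-q_3), & Q_3&=(-q_3,|q_2|,|q_1|,q_0).
\end{aligned}$$

Let $D_l,\Sigma_l,\Delta_l$ be the coordinates (4) of $Q_l$.

If $D_l\le\alpha$, set $\nu_l=1$. If $D_l>\alpha$, put $\varepsilon=\tan\alpha\cot D_l<1$ and

$$\Psi_\pm=\Sigma_l\pm\left(\tfrac\pi2-\Delta_l\right),\qquad 
\delta_\pm=\Psi_\pm\pm\arctan\frac{\varepsilon\sin\Psi_\pm}{1\mp\varepsilon\cos\Psi_\pm}. \tag{5}$$

Lemma 6 will show that $\delta_-\le\delta_+$. Let $d$ be the distance from $[\delta_-,\delta_+]$ to $2\pi\mathbb Z$, and set

$$\nu_l=\frac{\arccos(\cos D_l\cos d)}{\arccos\left(r\sqrt{1-\varepsilon^2\sin^2d}\right)}. \tag{6}$$

Finally, put

$$K=\begin{cases}\sigma\,(|q_1|q_3-|q_2|q_0)-r\,(q_1^2+q_2^2), & (q_1,q_2)\ne(0,0),\\ \min(q_3,-q_0), & q_1=q_2=0.\end{cases} \tag{7}$$

The *index* of $q$ is

$$m(q)=\begin{cases}0, & D_1\le\alpha,\ K>0,\\ 1, & D_1\le\alpha,\ K\le0,\\ \min\{l\ge1:\nu_l\le l\}, & D_1>\alpha.\end{cases} \tag{8}$$

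Lemma 6 also gives $\nu_l>1$ whenever $D_l>\alpha$. In the last case of (8), the index is therefore at least two, and by periodicity it equals

$$\min_{1\le l\le4}\Big(l+4\big\lceil(\nu_l-l)/4\big\rceil\Big).$$

All these quantities are unchanged by mirroring and reversal.

We will show that index $0$ corresponds to $LGL$ or $RGR$, index $1$ to $LGR$ or $RGL$, and index $m\ge2$ to a chain of order $m$. The two forms in Lemma 1 are treated as Case 1 and Case 2. Both use the following observation.

**Lemma 2.** Consider paths $L^x\cdots C^y$ with a fixed middle part and endpoint $Pk^m$, where $P=e^{xa}Ze^{ya}$ and $\langle Z,j\rangle=0$. Exchanging $x$ and $y$ changes only the sign of the $j$-component of $P$. If $\langle P,i\rangle=0$, then exchanging $x$ and $y$ and mirroring gives a *twin* path with the same endpoint and length.

*Proof.* The anti-automorphism that changes the sign of $j$ fixes $Z$ and every $e^{ta}$, so it maps $P$ to $e^{ya}Ze^{xa}$. Mirroring then changes the signs of the $i$- and $j$-components. ∎

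For all the paths below, exchanging $x$ and $y$ amounts to reversal, followed by mirroring when $m$ is odd.

## IV. Minimal Paths for Case 1: $CGC$ Paths

Put $m=0$ for $L^xG^\phi L^y$ and $m=1$ for $L^xG^\phi R^y$, and let $\psi=\phi-m\pi/2$. By (3), the endpoint is $Pk^m$, where

$$P=e^{xa}e^{\psi k}e^{ya}=e^{(x+y)a}(\cos\psi+ra\sin\psi)+\sigma\sin\psi\;e^{(x-y)a}n. \tag{9}$$

It follows that

$$\begin{gathered}\langle P,i\rangle=\sigma\mu,\qquad \langle P,j\rangle=-\sigma\sin\psi\sin(x-y),\\ \mu=\sin(x+y)\cos\psi-2r\sin\psi\sin x\sin y.\end{gathered} \tag{10}$$

The last inequality in each of rows 1 and 2 says that $\mu\ge0$.

Suppose that $x,\phi\in(0,\pi/2)$ and $\cot x=r\tan\phi$. Then $\cos\phi+ra\sin\phi$ has argument $\pi/2-x$, so (9) gives

$$e^{xa}e^{\phi k}e^{xa}=e^{(\pi-\phi)k}. \tag{11}$$

**Lemma 3.** A minimal path of the first form in Lemma 1 belongs to row 1, 2 or 3.

*Proof.* Delete full turns one at a time until none remains. There is at most one deletion, since two would give a shorter path with the same endpoint. What is left is a possibly degenerate path $C^xG^\phi C^y$ with $x,y<\pi$. It is minimal, because the deleted turn can be placed in front of it.

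We first show that $\phi\le\pi/2$. For $0<t<\pi/2$, let $z=\arctan(r^{-1}\tan t)$. By (11), the paths $L^zG^{\pi/2-t}L^z$ and $G^{\pi/2+t}$ have the same endpoint. Their lengths are $\pi-2t+4rz$ and $\pi+2t$. Strict concavity of the arctangent gives $t=\arctan(r\tan z)>rz$. Hence $G^{\pi/2+t}$ is not minimal.

Suppose a full turn was deleted and at least two segments remain. After a reversal, we may assume that the first is $C^x$ with $x>0$. Placing a full turn of the opposite sense in front gives a minimal path of neither form in Lemma 1. So at most one segment remains, and the original path is in row 3.

Suppose nothing was deleted. After mirroring, the path is $L^xG^\phi L^y$ with $x,y,\phi>0$, or a possibly degenerate $L^xG^\phi R^y$. Assume that $\mu<0$, which forces $x,y,\phi>0$ in both cases. At $y=0$ we have $\mu=\sin x\cos\psi\ge0$, so $\mu$ vanishes at some $y^*\in[0,y)$. Replace the subpath ending at $y^*$ by its twin. The new minimal path contains a $G$ segment and an interior turn of half angle $x\in(0,\pi)$, contradicting Lemma 1.

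Thus $\mu\ge0$. For $m=0$, this also excludes $\phi=\pi/2$. ∎

Up to mirroring, a path in row 3 has the same endpoint and length as a path $L^\pi G^\phi R^y$ with $\phi=0$ or $y=0$. We use this representative below. It has $m=1$ and $\mu=0$.

**Proposition 4.** The endpoint of a path in row 1 has index $0$. The endpoint of a path in row 2 or 3 has index $1$.

*Proof.* By symmetry, assume that the path is given by (9) with $x\ge y$. Since $qk^{-1}=q_3-q_2i+q_1j-q_0k$, equation (10) gives $q_1\ge0\ge q_2$ for both values of $m$. Hence $Q_1=qk^{-1}$. Let $K_0$ denote the first expression in (7). Appendix A shows that

$$K_0=\tfrac12\left(\langle a,qkq^{-1}\rangle-r\right)=2\sigma^2\sin\psi\sin y\,(\cos\psi\cos y-r\sin\psi\sin y). \tag{12}$$

*Row 1.* Here $\cot y\ge\frac12(\cot x+\cot y)\ge r\tan\phi$, so $K_0\ge0$. If $K_0>0$, then $K=K_0>0$. If $K_0=0$, then $x=y$ and $\cot x=r\tan\phi$. In that case (11) gives $q=e^{(\pi-\phi)k}$, and again $K>0$. Moreover, $b=2rk-a$ gives

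$$\cos2D_1=\langle a,qbq^{-1}\rangle\ge2r\langle a,qkq^{-1}\rangle-1\ge2r^2-1=\cos2\alpha.$$

So $D_1\le\alpha$, and the index is $0$.

*Rows 2 and 3.* By (9), $\sin D_1=\sigma\cos\phi$, so $D_1\le\alpha$. Also

$$K_0=-2\sigma^2\cos\phi\sin y\,(\sin\phi\cos y+r\cos\phi\sin y).$$

This is nonpositive if $y=0$ or $\phi=0$. Otherwise $0<y\le x<\pi$, and $\mu\ge0$ gives $\sin\phi\cot y\ge-r\cos\phi$. So $K_0\le0$ in all cases.

It remains to exclude $q_1=q_2=0$ with $q_0<0<q_3$. In that case $Q_1$ has a positive $n$-component and no $j$-component, so (9) forces $x-y=\pi$. Then $q=-e^{\phi k}$ and $q_3\le0$, a contradiction. Hence $K\le0$, and the index is $1$. ∎

## V. Minimal Paths for Case 2: Chains

### A. Endpoint of a chain

Our comparison paths may have short interior turns. We therefore allow $\theta=\pi/2+\beta$ with any $|\beta|<\pi/2$. Define

$$W=e^{\theta a/2}k^{-1}e^{\theta a/2}=re^{\beta a}-\sigma n=e^{\eta v}, \tag{13}$$

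where

$$\eta=\arccos(r\cos\beta)\in[\alpha,\tfrac\pi2),\qquad h=\frac{r\sin\beta}{\sin\eta},\qquad v=ha-\frac{\sigma}{\sin\eta}\,n.$$

For real $\omega$, put

$$\begin{aligned}F(\beta,\omega,x,y)&=e^{(x-\theta/2)a}e^{\omega v}e^{(y-\theta/2)a}\\ &=e^{(x+y-\theta)a}(\cos\omega+ha\sin\omega)-\sigma\frac{\sin\omega}{\sin\eta}\,e^{(x-y)a}n.\end{aligned} \tag{14}$$

By (3), the path $L^xR^\theta\cdots C^y$ with $m+1$ alternating turns has endpoint

$$e^{xa}(k^{-1}e^{\theta a})^{m-1}k^{-1}e^{ya}k^m=F(\beta,m\eta,x,y)\,k^m.$$

Appendix B gives

$$\begin{aligned}\langle F,i\rangle&=\sigma\,\frac{\sin x\sin y\sin(\omega+\eta)+\sin(\theta-x)\sin(\theta-y)\sin(\omega-\eta)}{\sin\theta\sin\eta},\\ \langle F,j\rangle&=\sigma\,\frac{\sin\omega}{\sin\eta}\,\sin(x-y).\end{aligned} \tag{15}$$

For $\omega=m\eta$, the first numerator is $M$. Since $We^{-\theta a/2}k=e^{\theta a/2}$, we also have

$$F(\beta,\omega,x,0)\,k=F(\beta,\omega-\eta,x,\theta). \tag{16}$$

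**Lemma 5.** A minimal chain satisfies $m\eta\le\pi$ and $M\ge0$.

*Proof.* Suppose that $m\eta\le\pi$ and $M<0$. After shortening the first turn slightly, we may assume $x<\theta$. Then $M>0$ at $y=0$, so $M$ vanishes at some $y^*\in(0,y)$. Replace the subpath ending at $y^*$ by its twin. The new minimal path has interior turns of half angles $x$ and $\theta$, with $0<x<\theta<\pi$. This contradicts Lemma 1.

Suppose that $m\eta>\pi$, and let $l=\lfloor\pi/\eta\rfloor$. Then $2\le l<m$. The first $l+1$ segments form a minimal chain with $l\eta\le\pi$ and $M=\sin x\sin\theta\sin((l+1)\eta)<0$. This has just been excluded. ∎

### B. A deformation with fixed endpoint

We now treat $\omega$ as a free variable. Fix $Q=Q_l$ with coordinates $D>0$, $\Sigma$, $\Delta$, and put $\varepsilon=\tan\alpha\cot D$. For real $\delta$ with $\varepsilon|\sin\delta|<1$, define

$$\beta=\arcsin(\varepsilon\sin\delta),\quad \omega=\arccos(\cos D\cos\delta),\quad x-y=\Delta,\quad x+y=\Sigma+\theta-\delta. \tag{17}$$

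Call $\delta$ *feasible* if $y\ge0$ and $x\le\theta$. Primes now denote derivatives with respect to $\delta$.

**Lemma 6.** The following statements hold.

(a) The values (17) solve $F=Q$. Every solution with $0<\omega<\pi$ and $0\le x-y<\pi$ arises in this way. Along the family,

$$\sigma\sin\omega=\sin D\sin\eta,\qquad \beta'=\tan\eta\cot\omega,\qquad \eta'=h\beta',\qquad \omega'=h, \tag{18}$$

and

$$\beta'<\eta/\omega\quad\text{whenever }\omega>\eta. \tag{19}$$

(b) If $D\ge\alpha$, then $(\theta-x)'\ge0$.

(c) If $D>\alpha$, the feasible set is the nonempty interval $[\delta_-,\delta_+]$ given by (5). The only zero of $\theta-x$ is $\delta_-$, and the only zero of $y$ is $\delta_+$. The minimum of $\omega/\eta$ on this interval is $\nu_l$, and $\nu_l>1$.

*Proof.* (a) Given a solution, define $\delta=\Sigma+\theta-x-y$. Comparing (14) with (4) gives

$$\sigma\sin\omega=\sin D\sin\eta,\qquad x-y=\Delta,\qquad \cos\omega+ha\sin\omega=\cos D\,e^{\delta a}.$$

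These equations imply (17). Conversely, (17) gives

$$\sin^2\eta=\sigma^2+r^2\sin^2\beta=\sigma^2(1+\cot^2D\sin^2\delta)=\frac{\sigma^2\sin^2\omega}{\sin^2D},$$

and the three equations follow. Differentiating gives

$$\beta'=\frac{\varepsilon\cos\delta}{\cos\beta},\qquad \eta'=\frac{r\sin\beta}{\sin\eta}\,\beta',\qquad \omega'=\frac{\cos D\sin\delta}{\sin\omega},$$

which reduce to (18). Inequality (19) holds because $t\cot t$ is strictly decreasing on $(0,\pi)$.

(b) We have $(\theta-x)'=(1+\beta')/2$ and $y'=(\beta'-1)/2$. Also $\beta'^2=\varepsilon^2\cos^2\delta/(1-\varepsilon^2\sin^2\delta)$, which is at most $1$ when $\varepsilon\le1$.

(c) Now $\varepsilon<1$, so (17) is defined for all real $\delta$, and $|\beta'|<1$. Thus $\theta-x$ increases and $y$ decreases, both strictly and onto $\mathbb R$. Their zeros satisfy $\delta+\beta=\Psi_-$ and $\delta-\beta=\Psi_+$, respectively. Substituting in $\sin\beta=\varepsilon\sin\delta$ gives (5).

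By (18), $\eta<\omega<\pi-\eta$. At $\delta_+$ we have $y=0$ and $x=\Delta\in[0,\pi]$. Since $\langle Q,i\rangle\ge0$, equation (15) gives $\sin(\theta-x)\ge0$ there. Hence $x\le\theta$ at $\delta_+$, and $\delta_-\le\delta_+$.

Finally, $\omega/\eta$ exceeds $1$, is even and $2\pi$-periodic, and has derivative $h(\eta-\omega\beta')/\eta^2$. By (19), it is nondecreasing on $[0,\pi]$. Its minimum on $[\delta_-,\delta_+]$ is therefore its value at $d$, which is (6). ∎

Along the family for $Q_l$, define

$$\tau_l=x+y+(l-1)\theta,\qquad \chi_l=l\eta-\omega.$$

Equations (17) and (18) give

$$\tau_l'=l\beta'-1,\qquad \chi_l'=h\,\tau_l'. \tag{20}$$

A feasible value with $\chi_l=0$ describes an actual path of length $2r\tau_l$ with endpoint $Q_lk^l$. A symmetry turns it into a path with endpoint $q$. Other feasible values do not describe paths, but they allow us to connect chains of different orders.

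### C. The order of a minimal chain

**Lemma 7.** A minimal chain with $m\eta<\pi$ belongs to row 4.

*Proof.* Let $2r\tau^*$ be its length. By symmetry, assume that it starts with $L$ and that $x\ge y$. Lemma 5 gives $M\ge0$, so (15) shows that $F(\beta,m\eta,x,y)=Q_m$. The chain thus corresponds to a feasible value $\delta_0$ in the family for $Q_m$. At $\delta_0$ we have $\chi_m=0$, $\tau_m=\tau^*$ and $y>0$.

Minimality gives the following fact for every $l\ge2$:

$$\text{no feasible value has both }\chi_l=0\text{ and }\tau_l<\tau^*. \tag{21}$$

*Step 1: continuation.* Let $l\ge2$, and let $\delta$ be feasible with $\chi_l\le0$. Then $\omega\ge l\eta$, so (19) and (20) give $\tau_l'<0$.

We claim that, if also $y>0$, all slightly larger values are feasible. Only the case $x=\theta$ needs an argument. There, (15) and $\langle Q_l,i\rangle\ge0$ give $\sin(\omega+\eta)\ge0$. Hence $\eta<\omega\le\pi-\eta$, and $D_l\ge\alpha$ by (18). Lemma 6(b) proves the claim.

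*Step 2: leaving the given chain.* Values slightly larger than $\delta_0$ are feasible and have $\tau_m'<0$. Suppose that $\beta(\delta_0)>0$, or that $\beta(\delta_0)=0$ and $m\alpha<\pi/2$. In the latter case, $\beta'(\delta_0)>0$ by (18). In both cases $h>0$ just after $\delta_0$. By (20), we obtain a feasible value with

$$\chi_m<0,\qquad \tau_m<\tau^*. \tag{22}$$

We now exclude the remaining case, in which $\beta(\delta_0)=0$ and $m\alpha\ge\pi/2$. If $m\alpha>\pi/2$, then $\beta'(\delta_0)<0$. If $m\alpha=\pi/2$, then $D_m=\pi/2$ and $\beta\equiv0$. In either case, (20) gives

$$0\le\chi_m=O\big((\delta-\delta_0)^2\big)$$

just after $\delta_0$. We will absorb this small defect by inserting a $G$ segment. Consider the equation

$$W^{-1}e^{t_1a}W\,e^{t_2a}e^{t_3k}=e^{-\chi v}.$$

At $\beta=0$ we have $v=-n$ and $W=e^{-\alpha n}$. The partial derivatives of the left side at $t=0$ are $W^{-1}aW$, $a$ and $k$. The first two are orthogonal to $n$ and make the angle $2\alpha\in(0,\pi)$. The third has $n$-component $\sigma$.

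The implicit function theorem therefore gives a smooth solution $t(\beta,\chi)$ near $(0,0)$. It satisfies $t(\beta,0)=0$ and $\partial t_3/\partial\chi\,(0,0)=1/\sigma$. Taking $\chi=\chi_m$, we get $t=O(\chi_m)$, $t_3\ge0$, and

$$e^{\omega v}=We^{-\chi_mv}W^{m-1}=e^{t_1a}We^{t_2a}e^{t_3k}W^{m-1}.$$

Take the $m+1$ alternating turns with the parameters at $\delta$. Change the half angle of the first turn by $t_1$, and replace the second turn by $R^{\theta/2+t_2}G^{t_3}R^{\theta/2}$. By the last identity, this path ends at $Q_mk^m$. Its length is $2r\tau_m+O((\delta-\delta_0)^2)$. Since $\tau_m'(\delta_0)<0$, this is less than $2r\tau^*$ for $\delta$ slightly larger than $\delta_0$, a contradiction.

Hence $\theta=\pi/2$ implies $m\alpha<\pi/2$, and a feasible value satisfying (22) always exists.

*Step 3: reaching $y=0$.* Let $l\ge2$, and let $\delta_1$ be feasible with $\chi_l<0$ and $\tau_l<\tau^*$. Let $\delta_2$ be the supremum of those $\delta\ge\delta_1$ for which all of $[\delta_1,\delta]$ is feasible with $\chi_l<0$. It is finite, because $y\ge0$ bounds $\delta$ from above.

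On this range $\eta<\omega/2\le(\pi-D_l)/2$, so $\beta$ stays away from $\pm\pi/2$. Thus (17) is defined at $\delta_2$, and $\delta_2$ is feasible with $\chi_l\le0$. By Step 1, $\tau_l(\delta_2)<\tau^*$. By (21), $\chi_l(\delta_2)<0$. If $y(\delta_2)$ were positive, Step 1 would extend the range. So $y(\delta_2)=0$, and $\chi_l<0$ on all of $[\delta_1,\delta_2]$.

*Step 4: lowering the order.* At $\delta_2$, put $\bar\omega=\omega-\eta$. Then $(l-1)\eta<\bar\omega<\pi-\eta$, and (16) gives $Q_lk=F(\beta,\bar\omega,x,\theta)$. By Lemma 2, the quaternion $F(\beta,\bar\omega,\theta,x)$ differs from $Q_lk$ only in the sign of its $j$-component. By (15), its $i$- and $j$-components are nonnegative. Hence

$$F(\beta,\bar\omega,\theta,x)=Q_{l-1}.$$

Since $\sin\bar\omega>\sin\eta$, we have $D_{l-1}>\alpha$. By Lemma 6, this solution is the point $\delta_-$ of the family for $Q_{l-1}$. At that point,

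$$\chi_{l-1}=\chi_l(\delta_2)<0,\qquad \tau_{l-1}=\tau_l(\delta_2)<\tau^*.$$

If $l-1=1$, Lemma 6(c) gives $\nu_1>1$. If $l-1\ge2$, apply Step 3 starting from $\delta_-$. It ends at the only zero $\delta_+$ of $y$, so $\chi_{l-1}<0$ on the entire feasible interval. This means that $\nu_{l-1}>l-1$.

Starting from (22) and alternating Steps 3 and 4 gives $\nu_l>l$ for $l=m-1,\dots,1$. ∎

**Proposition 8.** Every minimal chain belongs to row 4 or 5. The endpoint of a chain of order $m$ in row 4 has index $m$, and $0<D_m<\pi/2$.

*Proof.* By Lemmas 5 and 7, only $m\eta=\pi$ remains for the first claim. Then $m\ge3$ and $F=-e^{(x+y-\theta)a}$, so $M\ge0$ means $x+y\le\theta$. Replacing $(x,y)$ by $(x+y,0)$ preserves the endpoint and the length. It gives a minimal chain of order $m-1$, which is in row 4 by Lemma 7.

Now take a chain in row 4. After a symmetry, $F(\beta,m\eta,x,y)=Q_m$. By (14), $D_m>0$. The value $D_m=\pi/2$ would require $\beta=0$ and $m\alpha=\pi/2$, which row 4 excludes.

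If $D_m\le\alpha$, then $\nu_m=1$. Otherwise the chain gives a feasible value with $\omega/\eta=m$, and Lemma 6(c) gives $\nu_m\le m$. Row 4 also requires $\nu_l>l$ for $1\le l<m$, and in particular $D_1>\alpha$. So the index is $m$. ∎

## VI. Path Construction and Results

### A. Construction and main theorems

Given a unit quaternion $q$, let $m=m(q)$. In the following formulas, the congruences are modulo $2\pi$, and $x+y$ is taken in $[0,2\pi)$.

If $m\le1$, put

$$\begin{gathered}\psi=(-1)^m\arcsin\frac{\sin D_m}{\sigma},\qquad \phi=\psi+\frac{m\pi}2,\\ x-y=\Delta_m+(m-1)\pi,\qquad x+y\equiv\Sigma_m-\operatorname{atan2}(r\sin\psi,\cos\psi).\end{gathered} \tag{23}$$

Take $L^xG^\phi L^y$ if $m=0$, and $L^xG^\phi R^y$ if $m=1$.

If $m\ge2$, solve

$$\frac{\sin m\eta}{\sin\eta}=\frac{\sin D_m}{\sigma},\qquad \alpha\le\eta<\frac\pi m. \tag{24}$$

The left side is strictly decreasing, since its logarithmic derivative is $m\cot m\eta-\cot\eta<0$. Put $\beta=\arccos(r^{-1}\cos\eta)$, with $\theta$ and $h$ as in Section V, and

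$$x-y=\Delta_m,\qquad x+y\equiv\Sigma_m+\theta-\operatorname{atan2}(h\sin m\eta,\cos m\eta). \tag{25}$$

Take the chain $L^xR^\theta\cdots C^y$ of order $m$.

In either case, mirror and reverse the path as needed so that the $i$- and $j$-components of its endpoint have the signs of $q_1$ and $q_2$. Denote the result by $\Gamma(q)$ and its length by $\ell(q)$.

**Theorem 9.** Let $0<r<1$.

(a) For every unit quaternion $q$, the construction yields a minimal path $\Gamma(q)$ with endpoint $q$.

(b) A path is minimal if and only if it appears in Table I.

(c) If $q_1q_2\ne0$, then $\Gamma(q)$ is the only minimal path with endpoint $q$.

*Proof.* Let $\gamma$ be any path in Table I, and let $q$ be its endpoint. If $\gamma$ is in row 3, replace it by the representative from Section IV. If it is in row 5, replace it by the associated chain in row 4. Neither replacement changes the endpoint or the length, and both occur only when $q_1q_2=0$.

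By Propositions 4 and 8, the number $m$ attached to the path equals $m(q)$. Use the symmetries to put the path in the form (9) or (14), with $x\le y$ if $m=0$ and $x\ge y$ otherwise. By (10) and (15), the quaternion $P$ or $F$ then equals $Q_m$.

Comparing with (4) gives exactly (23), or (24) and (25). The only undetermined parameter is $x-y$ when $m=1$ and $D_1=0$. In that case $q_1q_2=0$, and $x-y$ affects neither the endpoint nor the length.

Hence $\Gamma(q)$ is well defined, ends at $q$, and has the same length as $\gamma$. If $q_1q_2\ne0$, only one symmetry matches the signs, so $\gamma=\Gamma(q)$.

By Lemma 1, every $q$ is the endpoint of a minimal path. By Lemma 3 and Proposition 8, every minimal path is in Table I. Applying the argument above to minimal paths proves (a) and (c). Applying it to an arbitrary path in the table shows that this path has the minimal length, which completes (b). ∎

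**Theorem 10.** Let $0<r<1$, and let $\pm q$ be the lifts of $R_f\in SO(3)$.

(a) The shorter of $\Gamma(q)$ and $\Gamma(-q)$ is optimal. A path with endpoint $q$ is optimal if and only if it appears in Table I and has length at most $\ell(-q)$.

(b) If $q_1q_2\ne0$, there are at most two optimal paths. If also $q_0=q_3=0$, there are exactly two.

(c) For almost every $R_f$, the optimal path is unique.

*Proof.* Part (a) and the upper bound in (b) follow from Theorem 9. If $q_0=q_3=0$, mirroring sends $q$ to $-q$, so $\ell(q)=\ell(-q)$. This completes (b).

For (c), Lemma 5 bounds the index by $\pi/\alpha$. So $\ell$ is defined by finitely many equations and inequalities in polynomials and in sines and cosines on bounded intervals. It is therefore globally subanalytic, and such a function is $C^1$ outside a closed set of measure zero [19].

Consider $q$ with $q_1q_2\ne0$ such that $\ell$ is $C^1$ near $\pm q$, and put $f(q)=\ell(q)-\ell(-q)$. It suffices to show that $f$ and $df$ cannot both vanish at such a point. The ties among these points then lie on a $C^1$ surface.

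Suppose both vanish. Each of $\Gamma(\pm q)$ minimizes $s_f-\ell(q(s_f))$ with free endpoint and free length. PMP gives $\lambda=1$ and identifies $p(s_f)$ with the left-trivialized differential of $\ell$. The two paths thus have the same length and the same $p(s_f)$. They also have the same $p(0)$, since $\mathbf Rp$ is constant.

If $\|p\|\ne1$, the proof of Lemma 1 shows that $p(0)$ determines the control. If $\|p\|=1$, both paths are $CGC$ paths without full turns, and neither is a single turn because $q_2\ne0$. Then $p(0)$ determines the first turn, $p(s_f)$ determines the last turn, and the length determines the $G$ segment. In either case the paths coincide, although their endpoints differ. This is a contradiction. ∎

### B. Relation to the earlier candidate lists

Table I implies the lists proved in [5]. A path with a full turn is not optimal, so row 3 can be dropped. Every minimal chain satisfies

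$$m\eta\le\pi,\qquad m\alpha<\tfrac\pi2\ \text{ if }\theta=\tfrac\pi2,\qquad (m-2)\eta<\tfrac\pi2. \tag{26}$$

The first two conditions come from rows 4 and 5. Row 5 cannot have $\theta=\pi/2$, since then $(m-1)\alpha=\pi-\alpha>\pi/2$.

The third condition is clear for $m\le3$. For $m\ge4$, we use the replacement of $\beta$ by $-\beta$ from [5]. Suppose that $\omega=(m-2)\eta\ge\pi/2$. Then $\beta>0$, and

$$z=\operatorname{atan2}(h\sin\omega,\cos\omega)-\tfrac\pi2\in[0,\tfrac\pi2).$$

By (14), $F(-\beta,\omega,z,z)=F(\beta,\omega,\theta,\theta)$. This shortens the subpath formed by the interior turns, a contradiction.

Now $\eta\ge\alpha$, with equality only for $\theta=\pi/2$. So (26) allows at most three turns for $r\le1/2$, four for $r\le1/\sqrt2$, and five for $r\le\sqrt3/2$. In this range, a chain with interior arc angle $\pi$ must have three turns and requires $r>1/\sqrt2$. These are the lists of [5], apart from the refinement at $r=1/\sqrt2$ that is quoted there from [3].

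### C. Example: reversing the heading in place

Let $R_f=\operatorname{diag}(1,-1,-1)$, with lift $q=i$. Mirroring exchanges the two classes, so $\Gamma(i)$ is optimal.

For odd $l$, we have $Q_l=j$, $D_l=\pi/2$ and $\nu_l=\pi/(2\alpha)$. For even $l$, we have $Q_l=i$ and $(D_l,\Sigma_l,\Delta_l)=(\pi/2-\alpha,\pi/2,0)$, which gives $\nu_l=\max\{1,\pi/(2\alpha)-1\}$. Hence $\Gamma(i)$ is a chain with $x=y$ and

$$m=2\left\lceil\frac{\pi}{4\alpha}-\frac12\right\rceil,\qquad \frac{\sin m\eta}{\sin\eta}=\cot\alpha.$$

As $r\to0$, its arc angles tend to $\pi/3$, $5\pi/3$, $\pi/3$, which is the classical planar maneuver. For $r=\cos(\pi/8)\approx0.924$, beyond the range of [5], it is a $CCCCC$ path. Its end arc angles are about $1.406$, its interior arc angles about $3.468$, and its length about $12.21$.

**Remark 2.** For small $\alpha$, this example has more switchings than the upper bound, asymptotic to $\pi/(4\alpha)$, stated in [9, Theorem 1]. We have not used that bound. The larger count can be checked directly. The vector $\mathbf N$ is constant on a $G$ segment and moves by at most $2\alpha$ during a turn. Reaching $-\mathbf N(0)$ therefore takes at least $\pi/(2\alpha)$ turns.

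## VII. Conclusion

For every turning radius, we have determined exactly which paths of a Dubins vehicle on a sphere are shortest in their homotopy class. The index (8) selects the path type in each class, and (23)–(25) give the arc angles. The main step is Lemma 7, in which a deformation with fixed endpoint links chains of all smaller orders and removes the need to compare them.

The choice between the two classes is still made by comparing $\ell(q)$ with $\ell(-q)$. We have shown that ties form a set of measure zero, but we have not obtained a closed form for that set.

## Appendix

### A. Computations for (12)

The $i$- and $k$-components of $qkq^{-1}$ are $2(q_1q_3+q_0q_2)$ and $1-2(q_1^2+q_2^2)$. With $q_1\ge0\ge q_2$, this gives the first equality.

Since $qkq^{-1}=PkP^{-1}$, the number $\langle a,qkq^{-1}\rangle$ is the inner product of

$$\begin{aligned}e^{-\psi k}ae^{\psi k}&=rk+\sigma(i\cos2\psi-j\sin2\psi),\\ e^{ya}ke^{-ya}&=ra+\sigma(n\cos2y-j\sin2y).\end{aligned}$$

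This inner product equals

$$r-r\sigma^2(1-\cos2\psi)(1-\cos2y)+\sigma^2\sin2\psi\sin2y,$$

which gives the second equality.

### B. Computations for (15)

The $j$-component can be read from (14). For the $i$-component, put $\xi=x+y-\theta$. Using $i=\sigma a-rn$ and $\sin\beta=-\cos\theta$, we get

$$\langle F,i\rangle=\sigma\left[\sin\xi\cos\omega+r\,\frac{\sin\omega}{\sin\eta}\big(\cos(x-y)-\cos\theta\cos\xi\big)\right].$$

Let $S=\sin x\sin y$ and $\bar S=\sin(\theta-x)\sin(\theta-y)$. The product formulas give

$$S-\bar S=\sin\theta\sin\xi,\qquad S+\bar S=\cos(x-y)-\cos\theta\cos\xi.$$

Substituting these and $r=\cos\eta/\sin\theta$ turns the bracket into

$$\frac{S\sin(\omega+\eta)+\bar S\sin(\omega-\eta)}{\sin\theta\sin\eta},$$

which proves (15).
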